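# Local Stability of the Basic Trust-Region Method Is Undecidable in Two Variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Basic Trust-Region Algorithm with exact quadratic models, Cauchy points, and two distinct rational success thresholds. The radius is enlarged after each very successful iteration and is kept after the other successful ones. We show that no algorithm can decide whether a strict local minimizer of a rational polynomial in two variables, of arbitrary degree, is locally stable. The same holds for local convergence. In one variable, every such minimizer has both properties. Stability becomes decidable in all dimensions if the radius is reduced by a fixed factor and is enlarged only after steps reaching the trust-region boundary.

**Keywords** Basic trust-region method · Cauchy point · Singular minimizer · Lyapunov stability · Undecidability

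**Mathematics Subject Classification** 90C30 · 90C26 · 03D35 · 37C75

## 1 Introduction

Muoi and Yen [1] proved that a nonsingular local minimizer is stable for the Basic Trust-Region Algorithm (BTR Algorithm) of [2] with Cauchy points, and that nearby iterative sequences converge to it R-linearly. Rebjock and Boumal [3] extended the linear convergence to minimizers satisfying the Polyak–Łojasiewicz inequality. The example given in [1] to justify nonsingularity is $f(x)=x^3$, which has no minimizer. So a basic question remains: *which local minimizers are stable for the BTR Algorithm?*

One might expect a simple answer. The stable equilibria of an analytic gradient flow are exactly the local minimizers [4]. The same holds for gradient descent with small constant steps on polynomials [5, 6]. For polynomials, local minimality can be decided by quantifier elimination.

We prove that for the BTR Algorithm *there is no effective criterion at all*, even for strict local minimizers of polynomials in two variables. The result concerns the common radius rule (A) stated below, and the degree of the polynomials is not bounded. From any two-counter machine we compute a polynomial with a strict local minimizer at the origin. If the machine does not halt, the stability and R-linear convergence established in [1] hold for every initial radius $\Delta_0\le 1$. If it halts, then for every $\Delta_0>0$ there are sequences that start arbitrarily near the minimizer and leave it forever.

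Undecidability results on stability are known for piecewise affine maps [7]. They were recently obtained for polynomial vector fields by Korda [8] and by Shevchenko et al. [9]. Those constructions are free to choose the dynamics. Ours is prescribed by a descent method, and the objective function has a strict minimum at the point in question. The difficulty comes instead from the memory carried by the radius. We borrow from Minsky [10] and Conway [11] the coding of counters by prime exponents.

Section 2 describes the algorithm. Section 3 proves the undecidability theorem. Section 4 shows that one variable does not suffice, and that a small change of the radius rule restores decidability. Section 5 concludes.

## 2 The Basic Trust-Region Algorithm

Let $f:\mathbb R^n\to\mathbb R$ be twice continuously differentiable. Write $g=\nabla f(x)$ and $H=\nabla^2f(x)$, and call $c(x)=\langle g,Hg\rangle$ the *curvature* at $x$. Fix rational constants
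$$0<\eta_1<\eta_2<1,\qquad 0<\gamma_1\le\gamma_2<1<\gamma_3\le\gamma_4. \tag{1}$$

**The BTR Algorithm:**

**Step 0.** Choose $x_0$ and $\Delta_0>0$, and put $k=0$.

**Step 1.** If $g_k=0$, the sequence stays at $x_k$. Otherwise, form $m_k(s)=f(x_k)+\langle g_k,s\rangle+\frac12\langle s,H_ks\rangle$.

**Step 2.** Let $s_k$ minimize $m_k$ on $\{-tg_k: 0\le t\le\Delta_k/\|g_k\|\}$.

**Step 3.** Compute $\rho_k=(f(x_k)-f(x_k+s_k))/(m_k(0)-m_k(s_k))$. Put $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise.

**Step 4.** Put $\Delta_{k+1}=\mu_k\Delta_k$, increase $k$, and return to Step 1.

An iteration is *successful* if $\rho_k\ge\eta_1$, and *very successful* if $\rho_k\ge\eta_2$. We consider two instances of the update in [1, 2].

**Rule (A).** $\mu_k\in[\gamma_3,\gamma_4]$ if $\rho_k\ge\eta_2$; $\mu_k\in[\gamma_1,\gamma_2]$ if $\rho_k<\eta_1$; and $\mu_k=1$ otherwise.

**Rule (B).** $\mu_k\in[\gamma_3,\gamma_4]$ if $\rho_k\ge\eta_2$ and $\|s_k\|=\Delta_k$; $\mu_k=\gamma_1$ if $\rho_k<\eta_1$; and $\mu_k=1$ otherwise.

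The boundary test in (B) is that of [12, Algorithm 4.1].

**Definition 2.1** Fix a rule and $\Delta_0$. A point $x_*$ is *stable* if, for each neighborhood of $x_*$, all sequences starting sufficiently near $x_*$ remain in that neighborhood. It is *attracting* if all sequences starting sufficiently near $x_*$ converge to it.

Since $m_k(0)-m_k(s_k)\ge\frac12\|g_k\|\|s_k\|$, every successful iteration satisfies
$$f(x_k)-f(x_{k+1})\ge\tfrac12\eta_1\|g_k\|\|s_k\|. \tag{2}$$
When $c(x)>0$, the *free step* from $x$ and its *ratio* are
$$x\mapsto x-tg,\qquad t=\frac{\|g\|^2}{c(x)},\qquad \rho=\frac{2(f(x)-f(x-tg))}{t\|g\|^2}. \tag{3}$$
We call the free step *acceptable* if $\rho\ge\eta_1$. Step 2 returns the free step if it is defined and fits in the trust region. Otherwise, it returns a step of length $\Delta_k$.

We use two classical facts. First, the truth of a first-order sentence over the ordered field $\mathbb R$ with rational coefficients is decidable (Tarski; see [13]). Second, it is undecidable whether a two-counter machine halts when started with both counters zero [10]. Each instruction of such a machine increments a counter, or branches on whether a counter is zero and decrements it if it is not.

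## 3 Undecidability of Local Stability and Convergence

Our polynomial will be a positive definite form plus terms of higher degree. The direction of an iterate represents the state of a machine. The logarithm of its distance to the origin encodes the counters. The radius records whether the computation was followed from its beginning.

**Definition 3.1** An *affine machine* is a finite directed graph whose arcs are labelled by maps $N\mapsto AN+B$, with $A,B\in\mathbb Q$ and $A>1$. It has a final vertex with no outgoing arc. It also has an initial vertex with no incoming arc and a single outgoing arc, labelled $N\mapsto2N+1$. A *run* is a path from the initial to the final vertex, together with positive integers satisfying $N_{i+1}=A_iN_i+B_i\ge N_i+2$ along its arcs.

**Lemma 3.1** *From a two-counter machine one can compute an affine machine which has runs with arbitrarily large $N_0$ if the former halts, and no run otherwise.*

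*Proof* Represent the counters by the exponents of $2$ and $3$ in $N$. For $p\in\{2,3\}$, an increment is the arc $N\mapsto pN$, and a decrement is the arc $N\mapsto5N/p$. For the zero branch, use the two consecutive arcs
$$N\mapsto5(N+j)/p,\qquad N\mapsto5pN-25j$$
for each $j=1,\dots,p-1$. They require $p\mid N+j$, and their composition is $N\mapsto25N$.

Begin with $N\mapsto2N+1$ and a zero branch for $p=3$, so that both counters vanish. Every run then describes a halting computation. Conversely, a halting computation gives a run for every large $N_0$ divisible by $3$. □

Fix an affine machine. Choose a positive integer $Q$ such that $Q/(A-1)$ and $Q(B-1)/(A-1)$ are integers for every arc, and put $\tau=1/(10Q)$.

We attach to the machine some intervals, called *windows*. There is a *source* and an *exit*. Each arc has a *gate* $I_0$, two *loop windows* $I_1,I_2$, and two *outlets* $I_+,I_-$. The permitted transitions are:

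- $I_0\to I_1$, $I_1\to I_2$, $I_2\to I_1$, and $I_2\to I_\pm$;
- from $I_\pm$ to the gate of each arc leaving the head of the given arc, or to the exit if that head is final;
- from the source to itself and to the gate of the initial arc.

All windows except the source and the initial gate are called *protected*.

Let $F$ be a positive definite form of degree $d$ in $x=(z,y)$. On the half-plane $z>0$ we use the coordinates $z$ and $a=d\cdot y/z$. A point *lies in* a window if $z>0$ and $a$ belongs to that window. By homogeneity, the free step of $F$ has the form $(z,a)\mapsto(\beta(a)z,T(a))$, with ratio $\rho(a)$. For $M>0$, put
$$u=(\tfrac45,\tfrac35),\qquad q(x)=(\langle u,x\rangle+2)(\langle u,x\rangle+4/\gamma_1)+M(\|x\|^2-\langle u,x\rangle^2).$$
The ellipse $E=\{q\le0\}$ lies in $\{\|x\|\ge2\}$. Its interior contains the segment $\Sigma=\{-su:3\le s\le3/\gamma_1\}$.

**Definition 3.2** A positive definite form $F\in\mathbb Q[z,y]$ of degree $d>4/\eta_1$ *realizes* the machine if the following data exist:

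- pairwise disjoint compact windows in $]-1,1[$ with rational endpoints;
- for each arc, rational *nodes* $a_i\in\operatorname{int}I_i$ ($i=0,1,2$) and an integer $J$ at least six times the total number of nodes;
- rationals $0<b<1$, $0<\nu<\tau$, $w>0$, $\Gamma\ge2$, $M>0$.

On every window except the exit, the free step of $F$ must be defined and have $\beta>0$. Moreover:

**(P1)** An acceptable free step ending in a protected window $I'$ has ratio less than $\eta_2$, and it starts in the interior of a window $I$ with $I\to I'$.

**(P2)** If $I\to I'$ and $I$ is not a gate, then $I'$ lies strictly between the $T$-images of the endpoints of $I$. On $I\cap T^{-1}(I')$ one has $\rho>\eta_1$, and $\rho>\eta_2$ if $I$ is the source.

**(P3)** On each gate, $T'>0$ and $\rho''<0$. Also $T(a_0)=a_1$, $\rho(a_0)=\eta_1$ and $\rho'(a_0)=0$. At $a_0$, the last expression in (3) has a nonzero derivative in $t$.

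**(P4)** For each arc, $T(a_1)=a_2$, $T(a_2)=a_1$ and $\beta(a_1)=\beta(a_2)=b$. The numbers $\Lambda=T'(a_1)T'(a_2)$ and $\Omega=\Lambda^{A-1}$ satisfy $\Omega=b^{-2J}$ and $\Omega^\tau>32$. On $I_1\cup I_2$,
$$T'>\Gamma,\qquad |T''|/T'<\nu\Gamma/w,\qquad|\beta'|/\beta<(1-b)\nu\Gamma/w.$$

**(P5)** For each arc, $I_\pm\subset a_1+[w/4,w]$. If $a\in I_\pm$ and $T(a)$ lies in a window, then $\beta(a_0)\beta(a)=b^{2(1\pm\xi)}$ with $\nu<\xi<\tau-\nu$.

**(P6)** If $x\ne0$, $c(x)\le0$, and the ray $-\mathbb R_+\nabla F(x)$ meets $E$, then $x$ lies in the interior of the exit. At some point of the exit, $c(x)<0$ and $\nabla F(x)$ is a positive multiple of $u$.

**Lemma 3.2** *Every affine machine is realized by some form. The form and the accompanying data can be computed.*

*Proof* For given rational data, the requirements are first-order sentences, since rational exponents can be cleared. An exhaustive search therefore finds suitable data if they exist. We prove existence in four steps.

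*Step 1: The limit of large degree.* Write $F=z^de^{\psi(a)}$, and suppose $|a\psi'|<d$. The gradient is a positive multiple of $(1,p)$, where $p=\psi'/(1-a\psi'/d)$. Put $h=(1-a\psi'/d)(1+p^2)$. Differentiation shows that $c(x)$ has the sign of
$$\kappa=h+\frac{(p-a/d)^2\psi''-\bigl(1+2(p-a/d)\psi'\bigr)/d}{h}. \tag{4}$$
If $\kappa>0$ and $\sigma=1/\kappa$, then
$$\beta=1-\frac\sigma d,\qquad T=\frac{a-\sigma p}{\beta},\qquad\rho=\frac{2\bigl(1-\beta^de^{\psi(T)-\psi(a)}\bigr)}{\sigma h}. \tag{5}$$
As $d\to\infty$ and $\psi\to\varphi$, these formulas become
$$p=\varphi',\qquad\kappa=1+p^2+\frac{p^2\varphi''}{1+p^2},\qquad T=a-\sigma p,\qquad\rho=\varrho(a,\sigma), \tag{6}$$
where
$$\varrho(a,s)=\frac{2\bigl(1-e^{-s+\varphi(a-sp)-\varphi(a)}\bigr)}{s(1+p^2)}.$$
In particular, an acceptable step of (6) satisfies
$$\sigma(1+p^2)\le2/\eta_1. \tag{7}$$
In Steps 2 and 3 we construct a smooth $\varphi$, using (6) throughout.

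*Step 2: The function $\varphi$ on the windows.* The function $r(s)=2(1-e^{-s})/s$ has a negative derivative, and $r(3/2)>1$. So $r(\bar\sigma)=\eta_1$ for a unique $\bar\sigma>3/2$.

Group the windows into *clusters*. The source and the exit each form a cluster. The gates of the arcs leaving a vertex form a cluster. Each arc also has the clusters $\{I_1,I_+,I_-\}$ and $\{I_2\}$. Label the clusters by distinct integers $\alpha$: zero for the source, one for the initial gate, and more than $\bar\sigma+1$ for the rest.

Choose, in this order, a small $\delta\in]0,\tau[$, a rational $\sigma_*\in]\bar\sigma-\delta/4,\bar\sigma[$, a positive rational $\nu<\xi_*:=(\bar\sigma-\sigma_*)/(2\sigma_*)$, and a small rational $\varepsilon>0$. In this step, $o(1)$ refers to $\varepsilon\to0$.

Center the windows of cluster $\alpha$ at $\alpha\varepsilon,\ \alpha\varepsilon+\varepsilon^2,\ \alpha\varepsilon+2\varepsilon^2,\dots$, in the listed order. The nodes are the centers of $I_0,I_1,I_2$. Put $w=3\varepsilon^2$.

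Every window will have length $O(\varepsilon^3)$. On it, $\varphi$ will be $O(\varepsilon^3)$ and will vanish at the center. Except on the exit, we will have $p=O(\varepsilon)$. Hence, if $s\ge1/2$ and both $a$ and $a-sp$ lie in windows,
$$\varrho(a,s)=r(s)/(1+p^2)+O(\varepsilon^3). \tag{8}$$
We shall also secure the following property.

**(E)** If $a$ is an endpoint of a window, $\kappa(a)>0$, $s\ge\sigma(a)$, and $a-sp(a)$ lies in a protected window, then $\varrho(a,s)<\eta_1$.

*The exit.* With $a_c$ its center, put $\varphi=\frac34(a-a_c)-5(a-a_c)^2$ for $|a-a_c|\le\varepsilon^3$. Here $\kappa<0$.

*The source.* Put $\varphi=-a^2/(6\varepsilon^2)$ for $|a|\le3\varepsilon^3$. Then $|p|\le\varepsilon$ and $\kappa=1-p^2/(3\varepsilon^2)+o(1)$. The endpoints are mapped to $\pm(3/2+o(1))\varepsilon$. By (8), steps ending in a window have ratio at least $r(3/2)-o(1)>1$. Reaching a protected window requires $s\ge\bar\sigma+1-o(1)$. So no free step from the source does so, and (E) holds.

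*Loop windows and outlets.* Put $\sigma_0=\sigma_*$ for $I_1,I_2,I_+$, and $\sigma_0=3\sigma_*-2\bar\sigma$ for $I_-$. In all cases $\bar\sigma-\delta<\sigma_0<\bar\sigma$. Let $a_c$ be the center of the window, and let $a_c'$ be the first center of the cluster to which it leads. Put $p_0=(a_c-a_c')/\sigma_0$ and
$$\varphi=p_0(a-a_c)-\tfrac12K(a-a_c)^2,$$
where $K$ is determined by $\kappa(a_c)=1/\sigma_0$. Thus $K$ is positive and of exact order $\varepsilon^{-2}$. The window is the set where $v=p/p_0$ lies in $[1-\delta,1+\delta]$. As functions of $v$, in the $C^2$ norm,
$$\kappa\to\kappa_0(v):=1-(1-1/\sigma_0)v^2,\qquad\frac{a_c-T}{a_c-a_c'}\to\frac{v}{\sigma_0\kappa_0(v)}. \tag{9}$$
The last function is $1+O(\delta)$, has a positive derivative, and equals $1$ at $v=1$. For small $\delta$, the image of the window therefore covers the intended cluster and meets no other. A step ending in that cluster has $v=1+o(1)$, so
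$$\sigma=\sigma_0+o(1),\qquad\rho=r(\sigma_0)+o(1)\in]\eta_1,\eta_2[. \tag{10}$$
By (9), $T'$ is positive and of exact order $\varepsilon^{-2}$, while $T''/T'$ and $\sigma'$ are $O(\varepsilon^{-3})$.

To check (E), suppose it fails. Then $\sigma(a)\le s\le\bar\sigma+o(1)$ by (8), so the relative displacement $sp/(a_c-a_c')=sv/\sigma_0$ is $1+O(\delta)$. For $v=1+\delta$ it is at least $1+\delta-o(1)$. For $v=1-\delta$ it is at most $(1-\delta)\bar\sigma/\sigma_0+o(1)$, and $(1-\delta)\bar\sigma<\sigma_0$. In neither case is a window reached, a contradiction.

*Gates.* Choose $\sigma_0=\bar\sigma+o(1)$ so that $p_0=(a_0-a_1)/\sigma_0$ satisfies $r(\sigma_0)=\eta_1(1+p_0^2)$. Prescribe $\varphi(a_0)=0$, $\varphi'(a_0)=p_0$ and $\kappa(a_0)=1/\sigma_0$. Then $T(a_0)=a_1$ and $\rho(a_0)=\eta_1$.

As long as $a_0-sp_0\in I_1$, we have $\partial_s\varrho(a_0,s)=r'(\bar\sigma)+o(1)<0$. Since $p_0\ne0$, we can choose $\varphi'''(a_0)$ to get $\rho'(a_0)=0$, and then $\varphi^{(4)}(a_0)$ to get $\rho''(a_0)<0$. Near $a_0$, let $\varphi$ be the resulting quartic. From $\partial_a\varrho(a_0,\sigma_0)=O(\varepsilon^{-1})$ we obtain $\sigma'(a_0)=O(\varepsilon^{-1})$. Hence $T'(a_0)=-\sigma_0\varphi''(a_0)+O(1)>0$.

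If $s>\sigma_0$ and $a_0-sp_0$ lies in a window, then $\varrho(a_0,s)<\eta_1$. For $I_1$ this follows from $\partial_s\varrho<0$. For any other window, $s-\sigma_0$ is at least a fixed positive multiple of $\varepsilon$, and (8) applies.

Take for $I_0$ a sufficiently short interval centered at $a_0$. On it $T'>0$ and $\rho''<0$, and $T(I_0)\subset\operatorname{int}I_1$. Property (E) follows from $\partial_s\varrho<0$ for $s$ near $\sigma_0$, and from compactness for the other $s\le2/\eta_1$.

Finally, move the endpoints of the windows slightly to make them rational. This preserves all the properties above.

*Step 3: Extension.* We extend $\varphi$ to a smooth function supported in $]-1,1[$ such that:

(i) no acceptable step from outside the interiors of the windows ends in a protected window;

(ii) $p(a)=3/4$ and $\kappa(a)\le0$ hold together only at the center of the exit.

Continue $\varphi$ past each endpoint over a short interval, on which $\varphi''$ drops until $\kappa<0$. As this interval shrinks, $\varphi$ and $p$ tend to their endpoint values, and $\kappa$ exceeds its endpoint value by an arbitrarily small amount. By (E), (7) and compactness, (i) holds there if the interval is short enough.

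The remaining points are at distance at least some $\omega\in]0,1[$ from the windows. It suffices to make their acceptable steps satisfy $\sigma|p|<\omega$. Put $\omega'=\eta_1\omega/3$. By (7), this inequality is automatic unless $\omega'\le|p|\le1/\omega'$. In that range it holds when $p'$ is large and positive, because $\sigma$ is then small. When $p'$ is large and negative, $\kappa<0$ and there is no free step.

So continue $p$ with a large negative derivative, keeping $\kappa<0$, until it leaves this range. Then bring it to zero, crossing the range steeply if necessary. Let $p$ vanish elsewhere, except for one narrow spike in each gap, with steep sides and height above $1/\omega'$ in absolute value. Such a spike can have any nonzero signed area. We choose the areas, omitting unnecessary spikes, so that $\varphi$ takes its prescribed values on the windows and has the required support. This gives (i).

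There are finitely many unwanted points with $p=3/4$ and $\kappa\le0$, and $\kappa<0$ at each of them. Near each one, flatten $p$ while keeping it strictly decreasing and keeping its integral. Arrange that $\kappa=\eta_1/4$ at the crossing and $\kappa<\eta_1/2$ on the modified interval. By (7), this creates no acceptable step. So (ii) holds too.

*Step 4: Passage to a form.* Let $\bar a=2+2/\eta_1$. Approximate $e^\varphi$ in $C^4[-4\bar a,4\bar a]$ by a rational polynomial, and add $(a/(2\bar a))^D$ with $D$ large and even. The result $U$ has degree $D$, is positive on $\mathbb R$, and satisfies $U''>-U$ for $|a|\ge\bar a$. Also, $\log U$ is as close to $\varphi$ in $C^4[-\bar a,\bar a]$ as we wish. These properties survive a small polynomial correction of fixed degree, because the added power dominates for $|a|\ge4\bar a$. For large even $d$, put
$$F(z,y)=(z^2+y^2)^{(d-D)/2}\,z^D\,U(d\cdot y/z),\qquad b=1-\sigma_*/d.$$
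Then $\psi-\log U\to0$ in $C^4$ on bounded intervals as $d\to\infty$.

We impose the equalities in (P3) and (P4) by prescribing the 3-jets of $e^\psi$ at the nodes.

- Prescribe $\sigma=\sigma_*$ at the loop nodes, and a rational $\sigma$ tending to $\sigma_0$ at each gate node. By (4) and (5), this value and the required value of $T$ determine $\psi'$ and $\psi''$.
- Put $e^\psi=1$ at the loop nodes. The equation $\rho(a_0)=\eta_1$ determines $e^{\psi(a_0)}$, and $\rho'(a_0)=0$ determines $\psi'''(a_0)$.
- At a loop node, $T'$ is a nonconstant affine function of $\psi'''$. Prescribe rational values of $T'(a_1)$ and $T'(a_2)$ with product $b^{-2j}$, where $j$ and $J=(A-1)j$ are integers. Since $b\to1$, these values can be made to tend to those of Step 2. Then $J\to\infty$.

All these jets are rational and tend to those of $e^\varphi$. Hermite interpolation realizes them by a small rational correction of $U$. This correction has fixed degree and converges as $d\to\infty$.

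Now let the approximation be accurate and $d$ large. The inequalities in (P2) and (P3) follow from Step 2 by compactness. For (P4), choose $\Gamma$ of order $\varepsilon^{-2}$ below the minimum of $T'$. Then $\nu\Gamma/w$ and $\Lambda$ have order $\varepsilon^{-4}$, whereas $T''/T'$ and $|\beta'|/(\beta(1-b))=|\sigma'|/(\beta\sigma_*)$ are $O(\varepsilon^{-3})$. For (P5), use (10) and
$$\frac{\log(\beta(a_0)\beta(a))}{2\log b}\longrightarrow\frac{\sigma(a_0)+\sigma(a)}{2\sigma_*}.$$
The right-hand side is arbitrarily near $1\pm\xi_*$ for small $\varepsilon$.

By (3) and Euler's identity, an acceptable step of $F$ has length at most $2\|x\|/(\eta_1d)$. If it ends in a window, it therefore starts at a point with $z>0$ and $|a|\le\bar a$. On this compact range, (5) bounds $\sigma$, so limits of acceptable steps are acceptable steps of (6). Thus (i) and Step 2 give (P1).

It remains to verify (P6). Consider unit vectors $x=x_d$ with $c(x)\le0$ and gradient direction $u$.

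If $\|(z,d\cdot y)\|\to\infty$ along a subsequence, then $\ell=\log F$ satisfies $\nabla\ell=d\cdot x+o(d)$ and $\nabla^2\ell=o(d^2)$, because the homogenization of $U$ is positive definite. This gives
$$c=F^3\bigl(\|\nabla\ell\|^4+\langle\nabla\ell,\nabla^2\ell\,\nabla\ell\rangle\bigr)>0,$$
a contradiction. So $d\cdot y/z$ stays bounded. Then $\partial_zF$ has the sign of $z$, which forces $z>0$.

Any limit value of $a$ satisfies $p=3/4$ and $\kappa\le0$ in (6), with $\varphi$ replaced by the limit of $\log U$. For that function, $(1+p^2)\kappa=1+2p^2+p^2U''/U$. Hence $|a|<\bar a$, and (ii) places $a$ in the interior of the exit. For a fixed large $d$, compactness extends this conclusion to gradient directions near $u$, so a large $M$ will do. Lastly, $p=3/4$ has a solution near the center of the exit, because $\varphi''\ne0$ there. □

We now add terms of higher degree. Define the *clock* of a point with $z>0$ by
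$$X=\frac{\log z}{2\log b}.$$
A *passage* through an arc with $L\ge1$ *laps* is a sequence of free steps which starts in $I_0$, visits the pair $I_1,I_2$ exactly $L$ times, visits $I_+$ or $I_-$, and ends in a window following that outlet. The *value* of the passage is the number $N\in Q^{-1}\mathbb Z$ defined by
$$N+L+1=AN+B. \tag{11}$$

**Lemma 3.3** *From a realizing form $F$ one can compute $f\in\mathbb Q[z,y]$ with the following properties, in which all steps are those of $f$.*

(a) *$f-F=O(\|x\|^{d+1})$ near $0$, $f\ge\frac34F$ outside $E$, and $f<0$ on $\Sigma$.*

(b) *Property* (P1) *holds for steps of length at most $\|x\|/2$ from points $x$ near $0$.*

(c) *Suppose a passage of value $N$ lies sufficiently near $0$ and all its steps are acceptable. Then its first and last clocks satisfy $|X-N|\le3\tau$ and $|X'-(AN+B)|\le4\tau$.*

(d) *Let $N$ and $N'=AN+B$ be large integers. Every point in a window following the outlets, with $|X'-N'|\le\tau$, ends a passage whose ratios exceed $\eta_1$ and whose first clock satisfies $|X-N|\le\tau$. The points of this passage tend uniformly to $0$ as $N\to\infty$.*

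*Proof* Let $\pi(a)$ be the product of $(a-a_i)^6$ over all nodes. For each arc, put $\pi_0(a)=\pi(a)/(a-a_0)^6$. Define
$$R=\sum_{\text{arcs}}\bigl(c_1z^J(a-a_0)^3+c_2z^{2J}(a-a_0)^2\bigr)\frac{\pi_0(a)}{\pi_0(a_0)},$$
$$S=R+R^2+M'z^{\deg\pi}\pi(a)q(x),\qquad f=F\,(1+S).$$
The rationals $c_1,c_2$ depend on the arc and are chosen below, independently of $M'$. Since $J\ge\deg\pi$, these are polynomials in $(z,y)$. The form $z^{\deg\pi}\pi(a)$ is nonnegative, and it is positive on $\Sigma$. As $1+R+R^2\ge3/4$, (a) holds for a large integer $M'$, which can be found by search.

The functions $s^{-d}f(sx)$ tend to $F$ in $C^2$ on bounded sets as $s\to0$. So rescaled limits of the steps in (b) are acceptable steps of $F$, and (b) follows from (P1). If those steps start in a gate, (P3) also forces $a\to a_0$.

On the windows other than the exit, write the step of $f$ as $(z,a)\mapsto(\beta_z(a)z,T_z(a))$, with ratio $\rho_z(a)$. The functions $\beta_z,T_z$ depend rationally on $a$ and on the derivatives $(z\partial_z)^i\partial_a^j\log f$ with $1\le i+j\le2$. The ratio also involves the values of $S$ at both ends of the step. All three functions are analytic up to $z=0$, where they reduce to $\beta,T,\rho$. In particular, (P2) holds for small $z$.

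*The loop.* Since $S$ vanishes to order six at the loop nodes, (P4) holds for $T_z,\beta_z$ with the same $\Lambda$ when $z$ is small. Consider a passage near $0$. Let $\theta_1,\dots,\theta_{2L}$ be the successive deviations of $a$ from the loop nodes, and let $\theta_{2L+1}\in[w/4,w]$ be the deviation from $a_1$ at the outlet. Expansion gives $0<\theta_i\le\theta_{i+1}/\Gamma$, so $\sum_{i\le2L}\theta_i\le2w/\Gamma$.

By (P4) and the mean value theorem, $|\log(\theta_{2L+1}/(\Lambda^L\theta_1))|\le2\nu$. Hence $\Lambda^L\theta_1\in[w/8,2w]$. At the first point $z^J=\Omega^{-X}$, and (11) gives $\Lambda^L=\Omega^N\Lambda^{B-1}$. Therefore
$$\theta_1/z^J\in[\tfrac18,2]\cdot t_0\,\Omega^{X-N},\qquad t_0:=w\Lambda^{1-B}. \tag{12}$$

In the same way, each loop step advances the clock by $1/2$, and the absolute errors add up to at most $\nu$. Combining this with (P5), we obtain
$$0<\pm(X'-X-L-1)<\tau \tag{13}$$
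for a passage through $I_\pm$, provided that it lies near $0$ and starts near $a_0$.

*The gate.* Put $\theta=a-a_0$ and $\zeta=|\theta|+z^J$. Near $a_0$, the polynomial $S$ equals $c_1z^J\theta^3+c_2z^{2J}\theta^2$ plus multiples of monomials $\theta^iz^j$ with $i\ge2$ and $i+j/J\ge5$. Thus
$$\partial_a^2\log(1+S)=6c_1z^J\theta+2c_2z^{2J}+O(\zeta^3),$$
while $\log(1+S)$ and its other relevant derivatives are $O(\zeta^3)$. It follows that $\theta_1=T'(a_0)\theta+O(\zeta^2)$, that $S=O(\zeta^6)$ at the end of the step, and that
$$\rho_z(a)-\eta_1=\tfrac12\rho''(a_0)\theta^2+\chi\,(6c_1z^J\theta+2c_2z^{2J})+O(\zeta^3).$$
Here $\chi$ is the derivative of the ratio with respect to $\partial_a^2\log f$ at the node. It is a rational number computable from $F$.

We have $\chi\ne0$. Indeed, varying $\partial_a^2\log f$ changes the curvature at the rate $F\langle\nabla F,\nabla a\rangle^2$, which is nonzero because $T(a_0)\ne a_0$. So it changes $t$ in (3) at a nonzero rate, and the last part of (P3) applies.

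Choose rationals $t_1,t_2$ within a factor $2$ of $t_0\Omega^{-2\tau}$ and $t_0\Omega^{2\tau}$, respectively. We can now select $c_1,c_2$ so that, for some $C>0$,
$$\rho_z(a)-\eta_1=-C(\theta_1-t_1z^J)(\theta_1-t_2z^J)+O\bigl((|\theta_1|+z^J)^3\bigr). \tag{14}$$

*Proof of* (c). The first step is acceptable, so it starts near $a_0$. Then (14) gives $t_1-o(1)\le\theta_1/z^J\le t_2+o(1)$ as $z\to0$. By (12) and $\Omega^\tau>32$, we get $|X-N|\le3\tau$. The second estimate follows from (11) and (13).

*Proof of* (d). Free steps can be constructed backwards. Let $I\to I'$ with $I$ not a gate, and let $(z',a')$ lie in $I'$ with $z'$ small. For $a\in I$, the equation $z\beta_z(a)=z'$ has a small solution $z(a)$, continuous in $a$. By (P2) and the intermediate value theorem, $T_{z(a)}(a)=a'$ for some $a\in I$. The ratio of this step obeys (P2).

Go backwards through $I_+$ if $X'\ge N'$, and through $I_-$ otherwise. Continue through $L=N'-N-1$ laps. The loop estimate keeps the clock above $N-O(1)$, so all points remain near $0$. As $N\to\infty$, we have $L\to\infty$ and $\theta_1\to0$. By (P3), the same argument then yields a predecessor in the gate, with $a\to a_0$.

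The choice of the outlet and (13) give $|X-N|\le\tau$. So (12) gives $2t_1\le\theta_1/z^J\le t_2/2$. By (14), the ratio at the gate exceeds $\eta_1$. □

We can now prove the main result.

**Theorem 3.1** *Fix the constants* (1). *From any two-counter machine one can compute a coercive polynomial $f\in\mathbb Q[z,y]$, for which $0$ is a strict local minimizer and an isolated stationary point, such that the BTR Algorithm with Rule* (A) *has the following properties for all admissible choices of the $\mu_k$.*

(i) *If the machine does not halt and $0<\Delta_0\le1$, then $0$ is stable and attracting. All sequences starting sufficiently near $0$ converge R-linearly.*

(ii) *If the machine halts and $\Delta_0>0$, then every neighborhood of $0$ contains a nonempty open set of initial points for which $\|x_k\|\ge2$ for all large $k$.*

*Proof* Take $f$ from Lemmas 3.1–3.3. It is coercive by Lemma 3.3(a). Near $0$, the quantities $f$ and $\|g\|$ have exact orders $\|x\|^d$ and $\|x\|^{d-1}$, and $\|H\|=O(\|x\|^{d-2})$. Also $\langle g,x\rangle=(d+o(1))f$.

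Call a successful step a *jump* if it ends at a point where $f<0$. By (2) and $d>4/\eta_1$, any other successful step from a point $x$ near $0$ has length at most $\|x\|/2$. Fix a small closed ball about $0$, and let $V$ be its intersection with $\{f\le\lambda\}$, where $\lambda>0$ is small. These sets form a base of neighborhoods of $0$, and a sequence can leave $V$ only by a jump.

A jump from $V$ ends in $E$, so its length exceeds $1$. This forces $c(x)\le\|g\|^3$, and hence $c(x)/\|x\|^{3d-4}\le O(\|x\|)$. By (P6) and compactness, every jump from $V$ starts in the exit when $V$ is small.

(i) Let $x_0\in V\setminus\{0\}$, and suppose that the first jump occurs at iteration $k$. Then $\Delta_k>1$. Let $j<k$ be the last index with $\Delta_j\le1$. Iteration $j$ is very successful, and $\Delta_i>1/\gamma_4$ for $j\le i\le k$. For small $V$, the successful steps with $j\le i<k$ are shorter than $1/\gamma_4$. They therefore form a chain of acceptable free steps ending in the exit.

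Follow this chain backwards, using Lemma 3.3(b). Its first step has ratio at least $\eta_2$, so that step cannot end in a protected window. The only unprotected window leading to a protected one is the initial gate. Hence the chain contains consecutive passages along a path from the initial to the final vertex.

Let $N_i$ and $L_i$ be their values and numbers of laps. By Lemma 3.3(c), the numbers $N_{i+1}$ and $A_iN_i+B_i=N_i+L_i+1$ differ by at most $7\tau<1/Q$. Both belong to $Q^{-1}\mathbb Z$, so they are equal. On the initial arc, (11) reads $N_0=L_0$. Thus all values are positive integers, and we have obtained a run. This contradicts Lemma 3.1. So no jump occurs, and $0$ is stable.

We turn to the rate. Below, the $C_i$ are positive and independent of $k$. For $\|s\|\le\|x\|/2$, the model error is $O(\|x\|^{d-2}\|s\|^2)$. Hence an iteration with $\Delta_k\le C_1\|x_k\|$ is very successful. Since $f(x_k)$ does not increase, induction gives $\Delta_k\ge C_2f(x_k)^{1/d}$. Consequently,
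$$\|s_k\|\ge\min\{\Delta_k,\|g_k\|/\|H_k\|\}\ge C_3\|x_k\|.$$
By (2), each successful iteration multiplies $f$ by at most some $C_4<1$. If $m$ of the first $k$ iterations are successful, then
$$f(x_k)\le C_4^mf(x_0),\qquad C_2f(x_k)^{1/d}\le\Delta_0\gamma_4^m\gamma_2^{k-m}.$$
Choose $\vartheta\in]0,1[$ with $\gamma_4^\vartheta\gamma_2^{1-\vartheta}<1$. Use the first bound when $m\ge\vartheta k$, and the second otherwise. This yields $\limsup_k\|x_k\|^{1/k}<1$.

(ii) Choose $m$ with $\gamma_3^m\Delta_0\ge3$, and take a run with $N_0$ large. Let $x$ be the point on the ray given by the last part of (P6) whose clock is the last integer of the run. Apply Lemma 3.3(d) backwards along the run, down to the initial gate. Then take $m$ backward steps in the source, as in the proof of that lemma.

We obtain a chain of free steps from some $x_0$ to $x$. All its ratios exceed $\eta_1$, and the first $m$ exceed $\eta_2$. As $N_0\to\infty$, the whole chain tends to $0$, so its steps become shorter than $\Delta_0$. The algorithm therefore follows the chain and reaches $x$ with radius at least $3$.

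At $x$ the curvature is negative and the gradient direction is near $u$. For a radius in $[3,3/\gamma_1]$, the trial point is near $\Sigma$. The actual decrease is then bounded away from zero, while the predicted decrease tends to zero. So such a trial is successful.

Unsuccessful iterations cannot carry the radius across $[3,3/\gamma_1]$. Hence some step of length at least $3$ is accepted. It is a jump, and all later iterates lie in $\{f<0\}\subset E$. The conditions on ratios and curvatures used here are strict, so they persist for initial points near $x_0$. □

**Corollary 3.1** *Fix the constants* (1), *Rule* (A), *and $\Delta_0>0$. No algorithm decides, for all $f\in\mathbb Q[z,y]$ with a strict local minimizer at $0$, whether $0$ is stable. The same holds for attraction, and for the existence of an initial radius making $0$ stable.*

*Proof* Take a rational $s\ge\Delta_0$. The sequences for $f(x/s)$ with initial radius $\Delta_0$ are $s$ times those for $f$ with initial radius $\Delta_0/s\le1$. By Theorem 3.1, each of these problems would decide halting. □

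**Remark 3.1** Any halting machine gives a strict local minimizer which is unstable for every $\Delta_0$. Thus the behavior seen in [1, Example 3.1] also occurs at true minimizers.

**Remark 3.2** The polynomial depends on the constants (1). The proof uses $\eta_1<\eta_2$, and it uses $\mu_k=1$ for $\eta_1\le\rho_k<\eta_2$. It does not cover strategies that shrink the radius at such iterations, as the numerical examples of [1] do.

## 4 Two Positive Results

The first result shows that the number of variables in Theorem 3.1 is the least possible. We use the curve selection lemma [14]: a point in the closure of a semianalytic set is the origin of an analytic arc $x(s)$ lying in that set for small $s>0$.

**Theorem 4.1** *Let $f$ be analytic near a strict local minimizer $x_*$, and convex in some local $C^2$ coordinates at $x_*$. Then $x_*$ is stable and attracting under both rules, for every $\Delta_0$. The convexity assumption holds whenever $\dim\ker\nabla^2f(x_*)\le1$, and in particular for $n=1$.*

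*Proof* Since $f$ is constant along arcs of stationary points, curve selection shows that $x_*$ is an isolated stationary point. By the chain rule and the convexity assumption, $\tilde H=H+C\|g\|I$ is positive semidefinite near $x_*$ for some $C$.

We claim that $c(x)/\|g\|^3\to+\infty$ as $x\to x_*$. Otherwise, there is an analytic arc from $x_*$ on which $g\ne0$ and $c\le C'\|g\|^3$. Along it, $\|g\|$ has exact order $s^m$ for some $m\ge1$. Since $Hx'=g'$, the number $\langle x',\tilde Hg\rangle$ has exact order $s^{2m-1}$. But the Cauchy–Schwarz inequality gives
$$\langle x',\tilde Hg\rangle^2\le\langle x',\tilde Hx'\rangle\langle g,\tilde Hg\rangle=O(s^{m-1})\,O(s^{3m}),$$
a contradiction.

So the trial step tends to zero as $x\to x_*$, uniformly in the radius. The small local sublevel sets are therefore invariant, which proves stability. By [2, Theorem 6.4.6], $g_k\to0$ when $f$ is bounded below and the Hessians of $f$ and of the models are bounded. This applies here, because all trial points stay in a small ball. Hence $x_k\to x_*$.

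If the kernel has dimension at most one, the splitting lemma [15] gives local coordinates in which $f-f(x_*)=y_1^2+\dots+y_{n-1}^2+h(y_n)$, with $h$ analytic. As $h$ has a strict minimum at $0$, a further change of variable turns it into $y_n^{2j}$. The resulting function is convex. □

The second result shows that the undecidability is caused by enlarging the radius after interior steps.

**Theorem 4.2** *Under Rule* (B), *there is an algorithm which, given a rational $\Delta_0>0$ and a rational polynomial $f$ in any number of variables with a strict local minimizer at $0$, decides whether $0$ is stable.*

*Proof* Search for a rational $r>0$ such that $f(x)>f(0)$ for $0<\|x\|\le r$. Let $Z$ be the set of points from which, for some $j\ge0$, the trial step with radius $\gamma_1^j\Delta_0$ is successful and has length at least $r/2$. Only finitely many $j$ matter. So $Z$ is semialgebraic, and one can decide whether $0\in\overline Z$. We show that this is equivalent to instability.

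Let $x_0\in Z$. The radii $\Delta_0,\gamma_1\Delta_0,\dots$ are tried until the first success. The step length is nondecreasing in the radius, so the first accepted step has length at least $r/2$. Thus $0\in\overline Z$ implies instability.

Suppose $0\notin\overline Z$. For small $\lambda>0$, the set $V=\{x:\|x\|\le r,\ f(x)\le f(0)+\lambda\}$ misses $Z$ and has diameter less than $r/(2\gamma_4)$. Let $x_0\in V$. We claim that $x_k\in V$ for all $k$, and that $\Delta_k$ is either less than $r/2$ or of the form $\gamma_1^j\Delta_0$.

If this holds at iteration $k$, a successful step is shorter than $r/2$, so it ends in $V$. The radius is enlarged only when $\Delta_k=\|s_k\|\le\operatorname{diam}V$, and then $\Delta_{k+1}<r/2$. The claim follows by induction. As $V$ shrinks to $\{0\}$ when $\lambda\to0$, the origin is stable. □

## 5 Conclusions

Under Rule (A), the nonsingularity assumption of [1] cannot be replaced by an effectively checkable necessary and sufficient condition for local stability or local convergence. This is already so for polynomials in two variables, while in one variable all strict minimizers of polynomials are stable and attracting. Under Rule (B), stability of such minimizers is decidable in every dimension. We do not know whether undecidability persists for bounded degree, for $\eta_1=\eta_2$, or for truncated conjugate gradient steps.
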